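# Limits of Tensor and Mirroring Methods for Learning Mixtures of Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sedghi, Janzamin and Anandkumar learn a mixture of $r$ generalized linear models in dimension $d$ by decomposing a third order score tensor. For Gaussian input and well-conditioned weights, their sample bound is $\tilde O(d^3r^4)$. We determine how far it can be lowered for binary responses with an odd activation. For logistic, probit and linear classifiers with random weights, we give a polynomial time method that uses $\tilde O(r^2d\min\{r,\sqrt d\})$ samples. We prove a matching lower bound for low-degree estimators, although $O(r^2d)$ samples suffice with unlimited computation. For other increasing activations, the threshold is set by the *second* nonzero Hermite coefficient and can be an arbitrarily large power of $d$. We also show that the correct dependence on the smallest singular value of the weight matrix is $s_{\min}^{-4}$.

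## 1 Introduction

In a binary generalized linear model (GLM), the mean of the label is an activation function applied to a linear form in the input. If the activation is increasing and Lipschitz, a simple iteration learns the model (Kakade et al., 2011). In a mixture of GLMs, a hidden variable chooses which of $r$ such models labels each sample.

Sedghi et al. (2016) showed that the weight vectors of a mixture are the rank-one components of a cross-moment between the label and the third order score function. For Gaussian input, they state that $\tilde O(d^3r^4/(\epsilon^2s_{\min}^2))$ samples give error $\epsilon$, where $s_{\min}$ is the smallest singular value of the weight matrix.

They single out the case of a symmetric activation with no biases, which includes logistic regression. Here the second cross-moment vanishes, so the usual reduction to $r$ dimensions is unavailable. Two remedies appear in their discussion. One is the third order tensor. The other is the mirroring method of Sun et al. (2014), which uses the first moment to create a nonzero second moment, but finds only the span of the weights.

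How many samples does each remedy need, and can another efficient method do better? Within the low-degree framework, we show that mirroring is the optimal first step when $r\le\sqrt d$, and that the full tensor is optimal when $r\ge\sqrt d$.

### 1.1 Summary of Result

Let $g:\mathbb R\to[-1,1]$ be an odd activation. Put $\rho_p=\mathbb E[g(Z)\mathrm{He}_p(Z)]$, where $Z\sim\mathcal N(0,1)$ and $\mathrm{He}_p$ is the monic Hermite polynomial. For smooth $g$, this is the expected $p$-th derivative. Assume $\rho_1\ne0$, as holds for every increasing activation. Define

$$k=\min\{p\ge2:\rho_p\neq0\},\qquad n_*=r^2d\,\min\{r,\sqrt d\}^{\,k-2}.$$

The index $k$ is odd. It is finite because $g$ is bounded, and hence not linear. The non-degeneracy condition of Sedghi et al. is $k=3$, which holds for the logistic, probit and sign activations.

**Theorem 1 (Informal Result).** *Consider a uniform mixture of $r\le d/4$ GLMs with Gaussian input and independent Gaussian weight vectors.*

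1. *A polynomial time method recovers the weights, up to scaling and with error $\epsilon$, from $\tilde O(n_*/\epsilon^2)$ samples.*
2. *If $r\ge\operatorname{polylog}d$, then with $n_*/\operatorname{polylog}d$ samples, estimators of polylogarithmic degree have trivial error. They predict asymptotically no better than a single GLM.*
3. *With unlimited computation, $O(r^2d/\epsilon^2)$ samples suffice.*

For $k=3$ and fixed accuracy, the bounds are as follows, up to logarithms.

| | $r\le\sqrt d$ | $\sqrt d\le r\le d/4$ |
|---|---|---|
| Sedghi et al. (2016) | $r^4d^3$ | $r^4d^3$ |
| Polynomial time (Theorems 4 and 5) | $r^3d$ | $r^2d^{3/2}$ |
| Low-degree lower bound (Theorem 2) | $r^3d$ | $r^2d^{3/2}$ |
| Unlimited computation (Theorem 6) | $r^2d$ | $r^2d$ |

The factor $s_{\min}^{-2}$ cannot be improved, and in fact it must be weakened. Theorems 6 and 7 show that the correct power is $s_{\min}^{-4}$.

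### 1.2 Overview of Techniques

**Revealing the average weight vector:** A common route to lower bounds for mixtures is to reveal every component but one. That route fails here, because the first moment then exposes the remaining component. A comparison with random labels fails too, because the first moment is easy to detect. We instead reveal the *average* of the weight vectors and keep all deviations from it hidden. The deviations sum to zero, so their linear contribution to the mean label vanishes identically.

**Expanding in the weights:** We condition on all inputs and expand in Hermite polynomials of the hidden weights. The cumulants that control low-degree estimation become sums over connected graphs on the samples. Vertices of degree one do not occur. For $k=3$, a vertex of degree two contributes about $1/(r^3d)$ to a squared cumulant, and a vertex of degree three contributes about $1/(r^2d^{3/2})$. These are the costs of the two methods.

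**Decomposing a very noisy tensor:** At the threshold, the error in the empirical tensor is much larger than the tensor itself in Frobenius norm. We multiply two independent estimates, clean the product with a convex program, and extract the components by random contraction.

## 2 Problem Formulation

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm and $A^+$ for the pseudoinverse. The sine of the angle between the lines through $u$ and $v$ is $\operatorname{ang}(u,v)$, which is a metric on lines. A symmetric third order tensor $T$ has matrix slices $T_1,\dots,T_d$, and $T(v)=\sum_bv_bT_b$. Constants may depend on $g$ and on the regularity parameter $\Lambda$ below. The notation $\tilde O$ hides powers of $\log(d/\epsilon)$.

**Score functions:** For the standard Gaussian density $\varphi$, the score tensor $\mathcal S_p=(-1)^p\nabla^{(p)}\varphi/\varphi$ is the Hermite tensor. Every tensor $W$ of order $p$ satisfies

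$$\mathbb E\langle\mathcal S_p(x),W\rangle^2\le p!\,\|W\|_F^2.\tag{1}$$

### 2.1 Learning Problem

We observe $n$ independent samples $(x_i,y_i)$ with $x\sim\mathcal N(0,I_d)$, $y\in\{-1,1\}$ and

$$\mathbb E[y\mid x]=f(x)=\sum_{j\in[r]}w_j\,g(\langle u_j,x\rangle),$$

where $w$ is a probability vector and $r\geq 2$. Let $U=[u_1|\cdots|u_r]$, $a_j=u_j/\|u_j\|$ and $A=[a_1|\cdots|a_r]$. A method *recovers the weights to error $\epsilon$* if it outputs $r$ vectors such that every $u_j$ is within $\epsilon$ of one of them in the metric $\operatorname{ang}$.

Let $M_p=\mathbb E[y\,\mathcal S_p(x)]$. Stein's identity gives

$$rM_k=\sum_{j\in[r]}\lambda_j\,a_j^{\otimes k},\qquad\lambda_j=rw_j\,\mathbb E[g(\|u_j\|Z)\mathrm{He}_k(Z)].\tag{2}$$

The mixture is *$\Lambda$-regular* if all $|\lambda_j|$ and all $r$ singular values of $A$ lie in $[1/\Lambda,\Lambda]$. It is *$\Lambda$-aligned* if $\|M_1\|\le\Lambda/\sqrt r$ and $|\langle a_j,M_1\rangle|\ge1/(\Lambda r)$ for all $j$. Uniform mixtures with orthonormal weights have both properties.

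In the *random mixture*, $w_j=1/r$ and the $u_j\sim\mathcal N(0,I_d/d)$ are independent. Write $\bar u=\frac1r\sum_ju_j$.

For $r\le d/4$, with high probability all $\|u_j\|=1+o(1)$ and the singular values of $U$ lie in $[1/3,2]$. The random mixture is then regular with constant $\Lambda$. For $r\le\sqrt d$ it is also aligned. Indeed, $r\langle a_j,M_1\rangle$ equals $\rho_1+o(1)$ plus the inner product of $a_j$ with an independent vector of norm $O(\sqrt r)$. This inner product is $O(\sqrt{r\log d/d})$.

### 2.2 Low-Degree Estimators

A *degree-$D$ estimator* is a polynomial of degree at most $D$ in $y_1,\dots,y_n$, whose coefficients are arbitrary measurable functions of $x_1,\dots,x_n$ and $\bar u$.

This class contains every degree-$D$ polynomial of the data. In particular, it contains every contraction of up to $D$ empirical cross-moments, for any choice of input features. Failure of polynomials of polylogarithmic degree is standard evidence of computational hardness (Schramm and Wein, 2022). Our lower bound is unconditional for this class. It is not a lower bound against all polynomial time algorithms.

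## 3 Lower Bounds under Gaussian Input

### 3.1 Toy Example: orthonormal weights

We first motivate the value of $n_*$. Take $k=3$ and a uniform mixture with orthonormal weights. With $m=\bar u/\|\bar u\|$, we have

$$M_1=\rho_1\bar u,\qquad M_2=0,\qquad M_3(m)=\rho_3\,r^{-3/2}\,UU^\top.$$

A matrix moment has sampling error of order $\sqrt{d/n}$, so the slice $M_3(m)$ becomes visible at $n\approx r^3d$. This is the cost of mirroring.

Alternatively, each component of $M_3$ has size $1/r$. Spectral methods detect a component of a third order tensor at size $d^{3/4}/\sqrt n$, which suggests $n\approx r^2d^{3/2}$. We now show that no low-degree estimator improves on the smaller of the two values.

### 3.2 Hardness of learning GLM mixtures

**Theorem 2 (Low-degree lower bound).** *Let $\psi:\mathbb R\to\mathbb R$ be measurable, with at most polynomial growth. There is a constant $C=C(g,\psi)$ with the following property. Let $d\ge C$, $D\ge1$ and $K=CD\log d$, and suppose that*

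$$K^4\le r\le d,\qquad n\le n_*/K^{2k+5}.$$

*Fix $x_0$ with $\|x_0\|=\sqrt d$, and put $\Theta=\sum_j\psi(\langle u_j,x_0\rangle)$. Under the random mixture, every degree-$D$ estimator $P$ satisfies*

$$\mathbb E(P-\Theta)^2\ \ge\ \mathbb E\operatorname{Var}(\Theta\mid\bar u)-\frac r{\log d}.$$

Unless $\psi$ is affine, the first term on the right is of order $r$. Thus a low-degree estimator gains almost nothing from the samples once it knows $\bar u$.

**Proof outline:** We condition on the inputs and on $\bar u$. The variance that an estimator can explain is at most a weighted sum of squared joint cumulants of $\Theta$ and the values $f(x_i)$. A diagram expansion bounds each cumulant by a product with one factor per sample. The heat equation shows that each factor is at most $K^k/\sqrt{n_*}$. The full proof is in Appendix A.2.

**Corollary 3 (Estimation and prediction).** *Fix $p\ge3$. Under the conditions of Theorem 2, with $C=C(g,p)$, the following hold as $d\to\infty$.*

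1. *Let $\mathcal T=\sum_ju_j^{\otimes p}$. Every tensor $\widehat{\mathcal T}$ whose entries are degree-$D$ estimators satisfies*
$$\mathbb E\|\widehat{\mathcal T}-\mathcal T\|_F^2\ge(1-o(1))\,\mathbb E\|\mathcal T\|_F^2\ge(1-o(1))\,r.$$
2. *Every degree-$D$ estimator of $f(x_0)$ has mean squared error at least $1-o(1)$ times that of the single GLM $\bar g(\langle\bar u,x_0\rangle)$, where $\bar g(\beta)=\mathbb E\,g(\beta+\sqrt{1-1/r}\,Z)$.*

For the proof, see Appendix A.3.

**Remark: Weight recovery:** Recovering the weights gives a good estimate of $\mathcal T$ for $p=4$. Suppose $r\le d/4$. Normalize the estimated vectors, and project the resulting matrix in Frobenius norm onto the convex set of matrices with operator norm at most $2$ and column norms at most $1$. With high probability this set contains $A$, with any order and signs of its columns. A telescoping sum then gives $\|\sum_j\hat a_j^{\otimes4}-\mathcal T\|_F^2=O(\epsilon^2r)+o(r)$. By part 1, low-degree estimators do no better than the zero tensor.

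**Remark: Few components:** If $r$ is polylogarithmic, then $n_*=\tilde O(d)$. Every method needs $\Omega(d)$ samples, because a label carries at most one bit. So the condition $r\ge K^4$ costs only logarithmic factors when $D$ is polylogarithmic.

**Remark: Increasing activations:** Every odd $k\ge3$ occurs for a smooth, strictly increasing $g$. Choose smooth even functions $\chi_2,\chi_4,\dots,\chi_{k-1}$ supported in $[-1,1]$ with $\mathbb E[\chi_p(Z)\mathrm{He}_q(Z)]=\mathbf 1\{p=q\}$ for these indices. Put $g'(z)=e^{-z^2/R}+\sum_pc_p\chi_p(z)$.

As $R\to\infty$, each nonconstant Hermite coefficient of the first term tends to zero. Hence small $c_p$ give $\rho_3=\dots=\rho_{k-2}=0\neq\rho_k$ while keeping $g'>0$. Now integrate from $0$ and rescale.

For this activation, any fixed number of components can be learned from $\tilde O(d)$ samples. With $\sqrt d$ components, the threshold is $d^{1+k/2}$. So monotonicity cannot replace the non-degeneracy condition of Sedghi et al. at any fixed polynomial cost.

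## 4 Learning GLM Mixtures at the Threshold

### 4.1 The tensor method

**Theorem 4 (Sample complexity of the tensor method).** *For every $\Lambda$-regular mixture and $\epsilon\in(0,1)$, Algorithm 1 in Appendix B recovers the weights to error $\epsilon$ with probability at least $0.99$. It uses*

$$n=\tilde O(r^2d^{k/2}/\epsilon^2)$$

*samples and time polynomial in $d/\epsilon$, with an exponent depending on $k$ and $\Lambda$.*

The proof uses only that the input is standard Gaussian, that $|y|\le1$, and that $rM_k$ has a $\Lambda$-regular decomposition as in (2). We may therefore apply the theorem after projecting the input.

### 4.2 Mirroring

When $r\le\sqrt d$, we first reduce the dimension. Each step below uses fresh samples.

1. Let $\hat m$ be the normalized empirical estimate of $M_1$.
2. Estimate the matrix $rM_k(I,I,\hat m,\dots,\hat m)$. Let $V\in\mathbb R^{d\times r}$ hold its top $r$ left singular vectors.
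3. Run Algorithm 1 on the samples $(V^\top x,y)$, and multiply its outputs by $V$.

**Theorem 5 (Sample complexity with mirroring).** *For every $\Lambda$-regular and $\Lambda$-aligned mixture, this procedure recovers the weights to error $\epsilon$ with probability at least $0.9$. It uses $\tilde O(r^kd/\epsilon^2)$ samples and polynomial time.*

For the proof, see Appendix B.3. Since $n_*=\min\{r^kd,\ r^2d^{k/2}\}$, Theorems 4 and 5 match Theorem 2 on the random mixture.

### 4.3 Extension to Unlimited Computation and Ill-Conditioned Weights

**Theorem 6 (Recovery with unlimited computation).** *There are estimators that recover the weights to error $\epsilon$, with probability at least $0.9$, from*

1. *$O(r^2d/\epsilon^2)$ samples, if the mixture is $\Lambda$-regular;*
2. *$O(r^4d/(s^4\epsilon^2))$ samples, if all $|\lambda_j|\ge1/\Lambda$ and $s_{\min}(A)\ge s$.*

**Theorem 7 (The fourth power is necessary).** *Let $d=r=3$, $g=\tanh$, $w_j=1/3$, $s\le1/2$ and $\epsilon\le s/10$. Suppose an estimator recovers the weights to error $\epsilon$, with probability at least $2/3$, for every $U$ with unit columns and $s_{\min}(U)=s$. Then it uses $\Omega(s^{-4}\epsilon^{-2})$ samples.*

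The proofs are in Appendix A.4. In Theorem 7, the mixing weights and the expected third derivatives are fixed nonzero constants. So the factor $s_{\min}^{-2}$ in Theorem 5 of Sedghi et al. cannot hold uniformly as $s_{\min}\to0$. Their consistency results are unaffected.

## 5 Related Works

**Mixtures of classifiers and regressions:** The closest works are Sedghi et al. (2016), whose moment form we use, and Sun et al. (2014), whose mirroring idea underlies Section 4.2. Reducing the dimension before tensor decomposition is standard for regression mixtures (Zhong et al., 2016). Zhang et al. (2022) analyze spectral methods for a fixed number of GLMs. Diakonikolas et al. (2023) prove superpolynomial statistical query bounds for mixtures of linear classifiers, using linearly dependent weights. Our hard instances have constant condition number.

**Index models:** Damian et al. (2024, 2025) characterize the sample exponents of efficient learning when the label depends on a fixed number of directions. In that regime our problem needs only $\tilde O(d)$ samples. Oko et al. (2024) allow a growing number of ridge functions. Their lower bounds use links whose low order Hermite coefficients vanish, including the first, which excludes increasing activations. To our knowledge, matching bounds in both $r$ and $d$ were not known for any increasing activation of the kind considered here.

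**Committee machines:** Statistical physics describes an *unspecialized* phase of two-layer networks, in which only the average hidden unit is learned. Aubin et al. (2018) predict a computational gap for leaving this phase, by analyzing message passing with $d\to\infty$ taken before the width grows. Corollary 3 proves a statement of this kind for mixtures, with $r$ growing up to $d$.

**Techniques:** Lemma 8 is a version of the cumulant bound of Schramm and Wein (2022). Wein (2023) proves low-degree bounds for tensor decomposition in the overcomplete regime. The new step in our lower bound is the conditional expansion that removes the linear term.

Algorithm 1 combines known ideas. The Kronecker square of the slices is from Hopkins et al. (2015), and partial traces are from Hopkins et al. (2016). Gaussian rounding under spectral constraints is from Ma et al. (2016) and Schramm and Steurer (2017). The refinement is the subspace power method of Kileel and Pereira (2019). Theorem 7 uses moment matching among nearby components, as in Heinrich and Kahn (2018).

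## 6 Conclusion

For well-conditioned random mixtures of logistic regressions, the bound $d^3r^4$ can be lowered to $r^2d\min\{r,\sqrt d\}$. Up to logarithms, low-degree estimators cannot lower it further. The first moment helps when there are fewer than $\sqrt d$ components and stops helping beyond that point.

Several questions remain. We have not removed the alignment condition from Theorem 5. We have not treated biases, which can make the second moment nonzero. It would also be useful to support the threshold by an average-case reduction.

## Appendix A: Proofs

### A.1 Three lemmas

We write $\kappa(\cdot)$ for the joint cumulant.

**Lemma 8 (Cumulant bound).** *Let $\Theta\in L^2$ and $f_1,\dots,f_n\in[-\frac12,\frac12]$ be random variables. Given these, let $y_1,\dots,y_n$ be independent signs with means $f_i$. Put $\kappa_S=\kappa(\Theta,(f_i)_{i\in S})$. Every polynomial $P$ of degree at most $D$ satisfies*

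$$\mathbb E(P(y)-\Theta)^2\ge\operatorname{Var}\Theta-\sum_{1\le|S|\le D}(4/3)^{|S|}\kappa_S^2.$$

*Proof.* We may take $P$ multilinear. Put $b_S=\mathbb E\,\partial_SP(f_1,\dots,f_n)$, which vanishes for $|S|>D$. The moment-cumulant relation reads

$$\mathbb E\Big[\Theta\prod_{i\in I}f_i\Big]=\sum_{S\subseteq I}\kappa_S\,\mathbb E\prod_{i\in I\setminus S}f_i.$$

Hence $\mathbb E[\Theta P(y)]=\sum_S\kappa_Sb_S$.

In the expansion $P(y)=\sum_S\partial_SP(f)\prod_{i\in S}(y_i-f_i)$, the terms are conditionally orthogonal. Since $1-f_i^2\ge3/4$, Jensen's inequality gives $\mathbb EP(y)^2\ge\sum_S(3/4)^{|S|}b_S^2$. Expand the squared error, minimize over each $b_S$, and use $\kappa_\emptyset=\mathbb E\Theta$. ∎

**Lemma 9 (Diagram bound).** *Let $R$ be the $r\times r$ matrix with diagonal entries $1$ and other entries $-1/(r-1)$. Let $m\ge1$, and let $Z_{ij}$, for $0\le i\le m$ and $j\in[r]$, be centered and jointly Gaussian with*

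$$\mathbb EZ_{ij}Z_{i'j'}=\Gamma_{ii'}R_{jj'}.$$

*Suppose $\Gamma_{ii}=1$, $|\Gamma_{ii'}|\le\gamma$ for $i\ne i'$, and $m\sqrt\gamma<1$. Let $g_i=\sum_pc_{ip}\mathrm{He}_p/\sqrt{p!}$ be square integrable, and put $F_i=\sum_jg_i(Z_{ij})$. Then*

$$|\kappa(F_0,\dots,F_m)|\le2^mr\prod_{i=0}^m\ \sum_{p\ge2}|c_{ip}|\,(m\sqrt\gamma)^p.$$

*Proof.* The rows of $R$ sum to zero, so $\sum_jZ_{ij}=0$. Constants do not affect the cumulant. We may therefore delete the terms $p=0,1$ from every $g_i$.

Expand the cumulant over component labels $j_0,\dots,j_m$. For fixed labels, the covariance matrix of $(Z_{ij_i})_i$ has eigenvalues in $(0,2)$, because $m\gamma<1$. Its density relative to the standard Gaussian is therefore square integrable. So the joint moments and the cumulant are continuous in each $g_i\in L^2$, and we may expand in Hermite polynomials.

The diagram formula (see Peccati and Taqqu, 2011) states that

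$$\kappa\big(\mathrm{He}_{p_0}(Z_{0j_0}),\dots,\mathrm{He}_{p_m}(Z_{mj_m})\big)=\sum_H\frac{\prod_ip_i!}{\prod_{i<i'}H_{ii'}!}\prod_{i<i'}(\Gamma_{ii'}R_{j_ij_{i'}})^{H_{ii'}}.$$

The sum is over connected loopless multigraphs $H$ on $\{0,\dots,m\}$ with degrees $p_i$ and edge multiplicities $H_{ii'}$.

Fix $H$. The factors $\Gamma_{ii'}$ contribute at most $\prod_i\gamma^{p_i/2}$. To sum over the labels, keep one factor $|R_{j_ij_{i'}}|$ for each edge of a spanning tree, and bound the others by $1$. Each row of $R$ has absolute sum $2$, so the sum over labels is at most $2^mr$.

After division by $\prod_i\sqrt{p_i!}$, the combinatorial weight of $H$ is

$$\prod_i\Big(\frac{p_i!}{\prod_{i'\ne i}H_{ii'}!}\Big)^{1/2}.$$

Drop the square roots and sum over the rows of $H$ independently. By the multinomial theorem, the total is at most $\prod_im^{p_i}$. Summing over all $p_i\ge2$ completes the proof. ∎

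**Lemma 10 (Perturbed coefficients).** *For $2\le p<k$, $|\beta|\le1$ and $|t-1|\le1/2$,*

$$\big|\mathbb E[g(\beta+\sqrt t\,Z)\mathrm{He}_p(Z)]\big|=O\big((|\beta|+|t-1|^{1/2})^{k-p}\big).$$

*Proof.* The function $G(\beta,t)=\mathbb Eg(\beta+\sqrt t\,Z)$ is smooth for $t>0$ and satisfies $\partial_tG=\frac12\partial_\beta^2G$. The expectation in the statement equals $t^{p/2}\partial_\beta^pG(\beta,t)$.

Expand $\partial_\beta^pG$ at $(0,1)$ to total order $k-p-1$. The coefficient of $\beta^i(t-1)^l$ is a multiple of $\rho_{p+i+2l}$, so it vanishes unless $i+2l\ge k-p$. The surviving terms and the remainder satisfy the bound. ∎

### A.2 Proof of Theorem 2

Put $\mu=\max\{r^{-1/2},d^{-1/4}\}$, so that $n_*=r^2d\,\mu^{-2(k-2)}$. The assumptions give $\mu\le1/K$ and $n\le d^{k+2}$. Implied constants below do not depend on $C$.

**Conditioning.** The vectors $v_j=u_j-\bar u$ are jointly Gaussian and independent of $\bar u$. Their cross-covariances are $(1-1/r)R_{jj'}I_d/d$. For $0\le i,i'\le n$, define

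$$\beta_i=\langle\bar u,x_i\rangle,\quad t_i=\Big(1-\frac1r\Big)\frac{\|x_i\|^2}d,\quad Z_{ij}=\frac{\langle v_j,x_i\rangle}{\sqrt{t_i}},\quad\Gamma_{ii'}=\frac{\langle x_i,x_{i'}\rangle}{\|x_i\|\|x_{i'}\|}.$$

Given $\mathcal F=(x_1,\dots,x_n,\bar u)$, the $Z_{ij}$ have the covariance required in Lemma 9. Also $\langle u_j,x_i\rangle=\beta_i+\sqrt{t_i}\,Z_{ij}$.

Let $\mathcal G$ be the event that $|f(x_i)|\le1/2$ for all $i\in[n]$. Given only the inputs, $f(x_i)$ is an average of $r$ independent variables in $[-1,1]$. They are centered because $g$ is odd. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le2ne^{-r/8}\le e^{-r/10}$.

Let $\mathcal E$ be the $\mathcal F$-measurable event that $\Pr(\mathcal G^c\mid\mathcal F)\le e^{-r/20}$ and that, for all $i\ne i'$,

$$|\Gamma_{ii'}|\le\frac{\log d}{\sqrt d},\qquad\Big|\frac{\|x_i\|^2}d-1\Big|\le\frac{\log d}{\sqrt d},\qquad|\beta_i|\le\frac{\log d}{\sqrt r}.$$

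Markov's inequality, Gaussian tail bounds and a union bound give $\Pr(\mathcal E^c)\le e^{-\Omega(\log^2d)}$. Until the last step, we condition on a value of $\mathcal F$ in $\mathcal E$.

**Bounding the cumulants.** Let $S\subseteq[n]$ have size $m$, with $1\le m\le D$. Apply Lemma 9 with $\gamma=\log d/\sqrt d$ to

$$g_0(z)=\psi(\beta_0+\sqrt{t_0}\,z),\qquad g_i(z)=g(\beta_i+\sqrt{t_i}\,z)\quad(i\in S).$$

Then $F_0=\Theta$, $F_i=rf(x_i)$, and $m\sqrt\gamma\le(K/C)d^{-1/4}\le1/2$.

The coefficients of $g_0$ are $O(1)$. For large $C$, its factor in Lemma 9 is therefore at most $K^2/\sqrt d$.

For $i\in S$, we have $|c_{ip}|\le1$ for all $p$. Moreover, $|\beta_i|+|t_i-1|^{1/2}\le3\mu\log d$. So Lemma 10 gives $|c_{ip}|=O((\mu\log d)^{k-p})$ for $2\le p<k$. Since $d^{-1/4}\le\mu$,

$$\sum_{p\ge2}|c_{ip}|(m\sqrt\gamma)^p=O\Big((K/C)^k\,\frac{\mu^{k-2}}{\sqrt d}\Big)\le\frac{K^k\mu^{k-2}}{4\sqrt d}.$$

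Consequently $\kappa_S=\kappa(\Theta,(f(x_i))_{i\in S})$ satisfies

$$|\kappa_S|\le\frac{rK^2}{\sqrt d}\Big(\frac{K^k}{2\sqrt{n_*}}\Big)^m.$$

There are at most $n^m$ sets of size $m$. Using $r\le d$ and $n\le n_*/K^{2k+5}$, we get

$$\sum_{1\le|S|\le D}(4/3)^{|S|}\kappa_S^2\le rK^4\sum_{m\ge1}\Big(\frac{nK^{2k}}{3n_*}\Big)^m\le\frac r{2K}.\tag{3}$$

**Restricting to $\mathcal G$.** Lemma 8 needs bounded means, so we apply it conditionally on $\mathcal G$. Primes denote quantities under this further conditioning.

We have $(\mathbb E\Theta^4)^{1/4}=O(r)$ and $|f|\le1$. By Cauchy–Schwarz, conditioning changes each moment $\mathbb E\prod_{i\in I}f(x_i)$ by $O(e^{-r/40})$. It changes each moment $\mathbb E[\Theta\prod_{i\in I}f(x_i)]$ by $O(re^{-r/40})$, and $\operatorname{Var}\Theta$ by $O(r^2e^{-r/40})$.

A cumulant of $m+1$ variables is a combination of products of at most $m+1$ moments. The absolute values of its coefficients sum to at most $(m+1)^{m+1}$. Hence

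$$|\kappa'_S-\kappa_S|=O\big(r(D+1)^{D+2}e^{-r/40}\big).$$

There are $e^{O(D\log d)}$ sets $S$, and $r\ge K^4$. So $\sum_S(4/3)^{|S|}(\kappa_S'-\kappa_S)^2=O(1)$. Squared error is nonnegative on $\mathcal G^c$, so Lemma 8 and (3) give

$$\mathbb E[(P-\Theta)^2\mid\mathcal F]\ge(1-e^{-r/20})\,\mathbb E'(P-\Theta)^2\ge\operatorname{Var}(\Theta\mid\mathcal F)-\frac rK-O(1).$$

**Averaging.** We have $\operatorname{Var}(\Theta\mid\mathcal F)=\operatorname{Var}(\Theta\mid\bar u)$. The event $\mathcal E^c$ contributes at most $O(r^2)\Pr(\mathcal E^c)^{1/2}=O(1)$ to its expectation. Finally, $r/K+O(1)\le r/\log d$ for large $C$. ∎

### A.3 Proof of Corollary 3

For part 1, let $\mathcal P$ be the orthogonal projection onto the closure of the square integrable degree-$D$ estimators, applied entrywise. This space contains all square integrable functions of $\bar u$. Put $W=\mathcal P\mathcal T-\mathbb E[\mathcal T\mid\bar u]$, a symmetric tensor. Theorem 2 with $\psi(z)=z^p$ says that

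$$\mathbb E\langle W,x_0^{\otimes p}\rangle^2\le r/\log d\qquad\text{whenever }\|x_0\|=\sqrt d.$$

For a standard Gaussian $x$, the top Hermite component gives $\mathbb E_x\langle W,x^{\otimes p}\rangle^2\ge p!\|W\|_F^2$. Since $\mathbb E\|x\|^{2p}=O(d^p)$, homogeneity yields $\mathbb E\|W\|_F^2=O(r/\log d)$.

Let $v,v'$ be independent copies of $v_1$, independent of $\bar u$. Then

$$\mathbb E\big\|\mathbb E[\mathcal T\mid\bar u]\big\|_F^2=r^2\,\mathbb E\langle\bar u+v,\bar u+v'\rangle^p=O\big(r^2(r^{-p}+d^{-p/2})\big)=o(r).$$

Thus $\mathbb E\|\mathcal P\mathcal T\|_F^2=o(r)$. On the other hand, $\mathbb E\|\mathcal T\|_F^2\ge r\,\mathbb E\|u_1\|^{2p}\ge r$, because each cross term equals $\|\mathbb Eu_1^{\otimes p}\|_F^2\ge0$. Pythagoras' theorem proves part 1.

For part 2, take $\psi=g$. Then $\Theta=rf(x_0)$ and $\mathbb E[f(x_0)\mid\bar u]=\bar g(\beta_0)$. The $\langle u_j,x_0\rangle$ are independent standard Gaussians, and

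$$\mathbb E[\mathrm{He}_q(\langle u_j,x_0\rangle)\mid\bar u]=r^{-q/2}\mathrm{He}_q(\sqrt r\,\beta_0).$$

It follows that

$$\mathbb E\operatorname{Var}(\Theta\mid\bar u)=\sum_{q\ge2}\frac{\rho_q^2}{q!}\,(r-r^{2-q})\ge\frac{\rho_k^2}{2\,k!}\,r.$$

The loss $r/\log d$ in Theorem 2 is negligible in comparison. ∎

### A.4 Proofs of Theorems 6 and 7

Let $a_j^*$ be the $j$-th row of $A^+$. Then $\langle a_j^*,a_i\rangle=\mathbf 1\{i=j\}$ and $\|a_j^*\|\le1/s_{\min}(A)$.

**Lemma 11 (Nearly rank-one slices).** *Let $A$ have unit columns and $s_{\min}(A)\ge s$. Let $\Xi$ be diagonal and let $v$ be a unit vector. If $\|A\Xi A^\top-vv^\top\|\le\delta$, then*

$$\min_j\operatorname{ang}(v,a_j)\le2\delta\min\{\|A\|^2/s^2,\ r/s\}.$$

*Proof.* Put $c=A^+v$. Then $\|\Xi-cc^\top\|\le\delta/s^2$. So all diagonal entries of $\Xi$ but one, say $\Xi_{jj}$, have absolute value at most $\delta/s^2$. Therefore $\|\Xi_{jj}a_ja_j^\top-vv^\top\|\le2\delta\|A\|^2/s^2$. Multiplying on the left by $I-a_ja_j^\top$ gives the first bound.

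For the second bound we may assume $\delta\le1/2$. The vector $v$ is within $\delta$ of the column space of $A$. Hence $\|Ac\|\ge1/2$, and $|c_j|\ge1/(2r)$ for some $j$. Applying the hypothesis to $a_j^*$ gives $\|\Xi_{jj}a_j-c_jv\|\le\delta/s$. Divide by $|c_j|$. ∎

*Proof of Theorem 6.* Take a $1/(2k)$-net of the unit sphere, of size $e^{O(d)}$. At each net point $v$, estimate $\langle rM_k,v^{\otimes k}\rangle=r\,\mathbb E[y\,\mathrm{He}_k(\langle v,x\rangle)]$ by the median of $O(d)$ means. With probability at least $0.9$, all errors are at most $\tau=O(r\sqrt{d/n})$.

Choose any tensor $\sum_{j\le r}\lambda'_j(a'_j)^{\otimes k}$ that satisfies the relevant assumptions and agrees with these estimates within $\tau$. The true tensor is one such choice. Output the $a'_j$.

The injective norm of a symmetric tensor is attained at a symmetric argument. By the net argument, the chosen tensor is therefore within $4\tau$ of $rM_k$ in injective norm. Contract $k-2$ modes of both tensors with $\lambda_j^{-1}a_j^*\otimes a_j^{\otimes(k-3)}$. This gives

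$$\|A'\Xi A'^\top-a_ja_j^\top\|\le4\Lambda\tau/s$$

for some diagonal $\Xi$, where $s=1/\Lambda$ in part 1. The two bounds of Lemma 11, applied to $A'$, give the two claims. ∎

*Proof of Theorem 7.* Put $t=s\sqrt{2/3}$. For $j=1,2,3$, define

$$u_j(\theta)=\big(t\cos(\theta+2\pi j/3),\ t\sin(\theta+2\pi j/3),\ \sqrt{1-t^2}\big).$$

These are unit vectors with $UU^\top=\operatorname{diag}(s^2,s^2,3-2s^2)$. Compare $\theta=0$ with $\theta_1=4\epsilon/t<1/2$. The six resulting lines are pairwise more than $2\epsilon$ apart. So no output is correct for both mixtures.

Write $(x_1,x_2)=\varrho(\cos\phi,\sin\phi)$ and $\phi_j=\theta+2\pi j/3-\phi$. The mean label $f_\theta$ satisfies

$$\partial_\theta f_\theta(x)=-\frac{t\varrho}3\sum_j\sin\phi_j\;g'\big(\sqrt{1-t^2}\,x_3+t\varrho\cos\phi_j\big).$$

We have $\sum_j\sin\phi_j=\sum_j\sin\phi_j\cos\phi_j=0$ and $|g'''|\le2$. Taylor expansion of $g'$ therefore gives $|\partial_\theta f_\theta|\le t^3\|x\|^3$. Also $1-f_0^2\ge\cosh^{-2}\|x\|$. The chi-squared divergence for one sample is thus

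$$\mathbb E\frac{(f_{\theta_1}-f_0)^2}{1-f_0^2}\le\theta_1^2t^6\,\mathbb E\big[\|x\|^6\cosh^2\|x\|\big]=O(s^4\epsilon^2).$$

Distinguishing the two mixtures with probability $2/3$ requires $\Omega(s^{-4}\epsilon^{-2})$ samples. ∎

## Appendix B: Tensor Decomposition Method

Write $k=3+2\ell$. Let $X(x)$ be the third order tensor obtained by tracing out $\ell$ pairs of indices of $\mathcal S_k(x)$. For $k=3$, it is $\mathcal S_3(x)$. By (2),

$$T:=r\,\mathbb E[yX(x)]=\sum_j\lambda_ja_j^{\otimes3}.$$

Define $Q=\sum_bT_b^2$ and $B=\sum_bT_b\otimes T_b$. We view $B$ as the map $W\mapsto\sum_bT_bWT_b$ on matrices with the Frobenius norm. For a finite family $\mathcal C=(C_b)$ of matrices, put

$$\sigma(\mathcal C)^2=\max\Big\{\Big\|\sum_bC_bC_b^\top\Big\|,\ \Big\|\sum_bC_b^\top C_b\Big\|\Big\}.$$

For a tensor, $\sigma$ refers to its slices. For a linear map on matrices, it refers to the images of the standard basis matrices.

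**Algorithm 1.** Fix a small constant $\delta_0$ depending on $\Lambda$. Then put $\tau=c\epsilon$ for a sufficiently small constant $c$.

1. Form empirical estimates $\widehat T,\widehat T'$ of $T$ from two independent batches. Put $\widehat B=\sum_b\widehat T_b\otimes\widehat T'_b$ and $\widehat Q=\sum_b\widehat T_b\widehat T'_b$.
2. By semidefinite programming, find $\widetilde B$ with $\|\widetilde B-\widehat B\|\le2\tau$ and $\sigma(\widetilde B)\le2\Lambda^6$.
3. Draw polynomially many standard Gaussian matrices $W$. Take the top left singular vector of each $\widetilde B(W)$ as a candidate.
4. Let $\widehat Q_r$ be the best rank-$r$ approximation of $\widehat Q$. With a fresh estimate $\widehat T$, put $\widehat\Phi(v)=\widehat T(v)\widehat Q_r^+\widehat T(v)v$. Keep the candidates with $\langle v,\widehat\Phi(v)\rangle\ge1-3\delta_0^2$.
5. Update each survivor by $v\leftarrow\widehat\Phi(v)/\|\widehat\Phi(v)\|$ for $O(\log(2/\epsilon))$ rounds, using a fresh $\widehat T$ in each round.
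6. Output a maximal set of survivors that are pairwise at least $1/(2\Lambda)$ apart in $\operatorname{ang}$.

### B.1 Concentration

We use two standard inequalities. They apply to matrices with at most $d^2$ rows and columns, and to $q\ge2\log(2d)$.

First, a Gaussian series satisfies $(\mathbb E\|\sum_b\xi_bC_b\|^q)^{1/q}=O(\sqrt q\,\sigma(\mathcal C))$ (Tropp, 2015, Theorem 4.1.1).

Second, independent centered matrices $Y_i$ satisfy

$$\Big(\mathbb E\Big\|\sum_iY_i\Big\|^q\Big)^{1/q}=O\Big(\sqrt{q\,\mathsf v}+q\,\big(\mathbb E\max_i\|Y_i\|^q\big)^{1/q}\Big),$$

where $\mathsf v=\max\{\|\sum_i\mathbb EY_iY_i^\top\|,\|\sum_i\mathbb EY_i^\top Y_i\|\}$. This is Theorem A.1 of Chen et al. (2012), after symmetrization and dilation.

Suppose that, for all unit vectors $\xi$ and all such $q$, a random matrix $Y$ satisfies

$$\mathbb E\|Y\xi\|^2,\ \mathbb E\|Y^\top\xi\|^2=O(d\zeta^2),\qquad(\mathbb E\|Y\|^q)^{1/q}\le q^{O(1)}d\zeta.\tag{4}$$

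Apply the second inequality with $q$ of order $\log(nd/\delta)$, and then Markov's inequality. The average of $n\ge d$ independent copies of $Y$ is within $L\zeta\sqrt{d/n}$ of its mean with probability $1-\delta$, where $L=\operatorname{polylog}(nd/\delta)$.

**Lemma 12.** *Let $N=\widehat T-T$ come from $n\ge d$ samples, and put $\nu=rd^{\ell/2}/\sqrt n$. Fix matrices $C_1,\dots,C_d$ with at most $d$ rows and columns. With probability $1-\delta$,*

$$\Big\|\sum_bN_b\otimes C_b\Big\|\le L\nu\sqrt d\,\sigma(\mathcal C).$$

*If the $C_b$ are $d\times d$, the same bound holds for $\|\sum_bN_bC_b\|$.*

*Proof.* Write $\sigma=\sigma(\mathcal C)$. We check (4), with $\zeta=d^{\ell/2}\sigma$, for $Y=y\sum_bX_b\otimes C_b$ and $Y'=y\sum_bX_bC_b$.

By (1), $\mathbb E\langle X,W\rangle^2\le k!\,d^\ell\|W\|_F^2$ for every third order tensor $W$. Apply this to each coordinate of $Y\xi$, where $\xi=\sum_ce_c\otimes\xi_c$ is a unit vector. We get

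$$\mathbb E\|Y\xi\|^2\le k!\,d^{\ell+1}\sum_{b,c}\|C_b\xi_c\|^2\le k!\,d^{\ell+1}\sigma^2.$$

The same bound holds for $Y^\top$. In the same way,

$$\mathbb E\|Y'\xi\|^2\le k!\,d^{\ell+1}\sum_b\|C_b\xi\|^2,\qquad\mathbb E\|Y'^\top\xi\|^2\le k!\,d^\ell\sum_b\|C_b\|_F^2.$$

Both are at most $k!\,d^{\ell+1}\sigma^2$.

For the higher moments, note that $X=-\nabla^{(3)}\Delta^\ell\varphi/\varphi$. On functions of $t=\|x\|^2/2$, the Laplacian acts as $\mathcal D_d=2t\partial_t^2+d\,\partial_t$, and $\partial_t\mathcal D_d=\mathcal D_{d+2}\partial_t$. Therefore

$$X_b=\alpha_1\,x_b\,xx^\top-\alpha_2\,(x_bI+e_bx^\top+xe_b^\top),$$

where $\alpha_1=e^t\mathcal D_{d+6}^\ell e^{-t}$ and $\alpha_2=e^t\mathcal D_{d+4}^\ell e^{-t}$.

As an operator, $e^t\mathcal D_{d'}e^{-t}=2t\partial_t^2+(d'-4t)\partial_t+(2t-d')$. Take $d'=d+O(1)$ and change variables to $\omega=(2t-d)/\sqrt d$. The coefficients of the operator become affine functions of $\omega$ whose coefficients are $O(\sqrt d)$. Hence $|\alpha_1|,|\alpha_2|=O(d^{\ell/2}(1+|\omega|)^\ell)$.

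Put $C(x)=\sum_bx_bC_b$. Each of the matrices

$$\sum_be_bx^\top\otimes C_b,\qquad\sum_bxe_b^\top\otimes C_b,\qquad\sum_be_bx^\top C_b,\qquad\sum_bxe_b^\top C_b$$

has norm at most $\sqrt d\,\|x\|\sigma$. So both $\|Y\|$ and $\|Y'\|$ are at most

$$(|\alpha_1|+|\alpha_2|)\big((1+\|x\|^2)\|C(x)\|+2\sqrt d\,\|x\|\sigma\big).$$

The $L^q$ norm of $\omega$ is $O(q)$. Hölder's inequality and the Gaussian series bound now give the last condition in (4). ∎

### B.2 Proof of Theorem 4

**Estimation.** Let $H=A^\top A$. Then $Q=A\operatorname{diag}(\lambda)(H\circ H)\operatorname{diag}(\lambda)A^\top$. By the Schur product theorem, the eigenvalues of $H\circ H$ lie in $[\Lambda^{-2},\Lambda^2]$. So $Q$ has rank $r$, with nonzero eigenvalues in $[\Lambda^{-6},\Lambda^6]$. In particular, $\sigma(T)\le\Lambda^3$.

Lemma 12 with $C_b=e_b^\top$ gives $\sigma(\widehat T'-T)\le L\nu d$. Write

$$\widehat B-B=\sum_b(\widehat T_b-T_b)\otimes\widehat T_b'+\sum_bT_b\otimes(\widehat T_b'-T_b),$$

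and split $\widehat Q-Q$ in the same way. Apply Lemma 12 to each sum, conditioning on $\widehat T'$ for the first. This gives

$$\|\widehat B-B\|,\ \|\widehat Q-Q\|\le2\Lambda^3L\nu\sqrt d+L^2\nu^2d^{3/2}.$$

Since $\nu^2d^{3/2}=r^2d^{k/2}/n$, both errors are at most $\tau$ for batches of the stated size.

Next take the scalars $C_b=v_b$ in Lemma 12. A union bound gives $\|\widehat T(v)-T(v)\|\le\tau$ for every candidate in every round of steps 4 and 5.

**Finding candidates.** Symmetry of $T$ gives $\operatorname{tr}(T_bT_{b'})=Q_{bb'}$. For a standard Gaussian matrix $W$,

$$\mathbb E\,B(W)B(W)^\top=\sum_{b,b'}Q_{bb'}T_bT_{b'}\preceq\|Q\|\,Q,$$

and likewise for the transpose. So $\sigma(B)\le\Lambda^6$, and $B$ is strictly feasible in step 2. It follows that $\|\widetilde B-B\|\le3\tau$.

Fix $j$. The matrix $W_j=a_j^*a_j^{*\top}/\|a_j^*\|^2$ has unit Frobenius norm. It satisfies $B(W_j)=b_j\,a_ja_j^\top$, where $b_j=\lambda_j^2/\|a_j^*\|^2\ge\Lambda^{-4}$.

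Write $W=zW_j+W^\perp$, where $z\sim\mathcal N(0,1)$ is independent of $W^\perp$. By Jensen's inequality and the Gaussian series bound, $\mathbb E\|\widetilde B(W^\perp)\|=O(\sqrt{\log2d})$. For any constant $C'$, there is an inverse polynomial probability that $z\ge C'\sqrt{\log2d}$ and that $\|\widetilde B(W^\perp)\|$ is at most twice its mean. On this event,

$$\|z^{-1}\widetilde B(W)-b_j\,a_ja_j^\top\|\le3\tau+O(1/C').$$

For large $C'$ and small $c$, the top left singular vector is then within $\delta_0$ of $a_j$. With high probability, polynomially many draws produce such a candidate for every $j$.

**Testing candidates.** Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{T_b\}=\operatorname{span}\{a_ja_j^\top\}$. Since $Q$ is the Gram matrix of the slices,

$$\Phi(v):=T(v)Q^+T(v)v=\Pi(vv^\top)\,v.$$

We have $\|\widehat Q_r-Q\|\le2\tau$, and both matrices have rank $r$. Hence $\|\widehat Q_r^+-Q^+\|=O(\tau)$, and $\|\widehat\Phi(v)-\Phi(v)\|=O(\tau)\le\delta_0^2$.

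Now $\langle v,\Phi(v)\rangle=1-\|(I-\Pi)(vv^\top)\|_F^2$ and $\|vv^\top-a_ja_j^\top\|_F^2=2\operatorname{ang}(v,a_j)^2$. So every candidate within $\delta_0$ of a component passes the test. Conversely, every survivor satisfies $\|(I-\Pi)(vv^\top)\|_F\le2\delta_0$. By Lemma 11, it is within $4\Lambda^4\delta_0$ of a component.

**Refinement.** Let $a$ be that component. Up to sign, write $v=\sqrt{1-\|e\|^2}\,a+e$ with $e\perp a$. Put $J_e=(ae^\top+ea^\top)/\sqrt2$, so that $\|J_e\|_F=\|e\|$. Then

$$\Phi(v)=a+\sqrt2\,(\Pi J_e)a+O(\|e\|^2).$$

Apply Lemma 11 along a sequence with $e\to0$ in a fixed direction. It gives $\|e\|\le2\sqrt2\,\Lambda^4\|(I-\Pi)J_e\|_F$ for every $e\perp a$. Hence $\|\Pi J_e\|_F^2\le(1-c_0)\|e\|^2$, where $c_0=1/(8\Lambda^8)$. For $e'\perp a$, it follows that

$$\langle e',\sqrt2\,(\Pi J_e)a\rangle=\langle\Pi J_{e'},\Pi J_e\rangle\le(1-c_0)\|e'\|\|e\|.$$

One update therefore leaves an error of at most $(1-c_0)\|e\|+O(\|e\|^2+\tau)$. For small $\delta_0$, this is at most $(1-c_0/2)\|e\|+O(\tau)$. After step 5, every survivor is within $O(\tau)$ of its component. Distinct components are at least $1/\Lambda$ apart, so step 6 returns exactly one vector for each. ∎

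### B.3 Proof of Theorem 5

The empirical first moment has mean squared error at most $d/n$. With probability at least $0.99$, it is therefore within $1/(2\Lambda r)$ of $M_1$. Alignment then gives $|\langle a_j,\hat m\rangle|\ge1/(4\Lambda^2\sqrt r)$ for every $j$. By (2),

$$rM_k(I,I,\hat m,\dots,\hat m)=A\operatorname{diag}\big(\lambda_j\langle a_j,\hat m\rangle^{k-2}\big)A^\top.$$

This matrix has the same column space as $A$. Its $r$-th singular value is $\Omega(r^{-(k-2)/2})$.

The summand $y\,\mathcal S_k(x)(I,I,\hat m,\dots,\hat m)$ satisfies (4) with $\zeta=1$. The variance bounds follow from (1). The moment bound follows by applying Gaussian hypercontractivity to each entry and bounding the operator norm by the Frobenius norm.

The estimation error is thus at most $Lr\sqrt{d/n}$. By the standard perturbation bound for singular subspaces,

$$\|(I-VV^\top)A\|=O\big(Lr^{k/2}\sqrt{d/n}\big)\le c\epsilon$$

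for $n=\tilde O(r^kd/\epsilon^2)$.

On fresh samples, $V^\top x$ is standard Gaussian in $\mathbb R^r$. Its scaled cross-moment is $\sum_j\lambda_j(V^\top a_j)^{\otimes k}$, which is $2\Lambda$-regular for small $c$. Theorem 4 in dimension $r$ recovers these directions to error $\epsilon/2$ from $\tilde O(r^{2+k/2}/\epsilon^2)$ samples. Since $r^{2+k/2}\le r^kd$, the theorem follows. ∎
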